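# Transitivity Suffices: Excess Risk Bounds for the Concordance Index with Polynomial-Time Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survival models are trained with smooth losses and compared through the concordance index (C-index). Nowak-Vila, Elgui and Robin (2023) bounded the C-index regret by the square root of an excess convex risk, provided that the conditional mean orders patients optimally and controls the pairwise probabilities through a Lipschitz condition. We remove both conditions. As soon as some optimal risk ordering exists, convex estimation followed by polynomial-time inference achieves the square-root bound, with a constant independent of the model and of the number of patients. Our main inequality contains the earlier one, holds for arbitrary models up to an explicit intransitivity term, and applies both to cohort rankings and to individual risk scores. More generally, the regret is at most a constant times the $L^p$ error on the pairwise probabilities, for every $p>1$. An efficient guarantee of this kind at $p=1$ would give a constant-factor approximation of minimum feedback arc set.

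## 1 INTRODUCTION

Survival analysis relates the covariates of a patient to the time of an event such as death or relapse. Predictions often take the form of a risk score, which is judged by its C-index: the probability that it orders two patients consistently with their event times (Harrell et al., 1982). This criterion is discontinuous, so training relies on a surrogate loss. One then needs to know whether a small excess surrogate risk forces a small C-index regret.

Nowak-Vila et al. (2023) organized this question around three families of models, $\mathsf A\subsetneq\mathsf B\subsetneq\mathsf C$. In $\mathsf A$ the survival curves do not cross, in $\mathsf B$ the conditional mean orders every pair correctly, and in $\mathsf C$ some score orders every pair correctly. Their excess risk theorem requires a Lipschitz condition with a model-dependent constant, and its application to convex losses is confined to $\mathsf B$. For general models they propose to learn pairwise probabilities and then solve an NP-hard ranking problem, for which they give no rate.

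We show that the square-root guarantee holds on all of $\mathsf C$, with no Lipschitz condition and no NP-hard step. The difficulty is that estimated pairwise preferences contain cycles even when the true ones do not. Standard algorithms for breaking these cycles lose a factor that grows with the cohort. Our contributions are as follows.

- We give a polynomial-time ranking algorithm whose cost is within an absolute constant of a slightly stronger norm of the violations of any competing ranking (Theorem 3.3). We convert its output into a risk score (Proposition 3.4).
- We prove an excess risk bound for every survival model (Theorem 4.1). Theorem 4.2 of Nowak-Vila et al. (2023) is a special case.
- We deduce Fisher consistency and a model-free square-root bound on $\mathsf C$ for convex losses under censoring (Theorem 4.2).
- We show that scalar regression losses cannot be consistent on $\mathsf C$, that the square root is optimal, and that the exponent $p=1$ is a computational barrier (Section 5).

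The results are theoretical. The absolute constants are large and we have not optimized them.

**Related Work**

For binary outcomes, Agarwal (2014) proves square-root regret bounds for the AUC. Balcan et al. (2008) and Ailon and Mohri (2008) efficiently convert pairwise classifiers into rankings, with regret factors two and one. These regret bounds rely on the bipartite structure. For general outcomes, Ailon and Mohri bound the loss by twice the pairwise loss, which does not give consistency.

For continuous outcomes, the convex-risk bounds of Clémençon et al. (2008) concern pairwise rules, which need not be rankings. Clémençon and Achab (2018) work with non-crossing conditional distributions. The recent C-index rates of Nakada and Cai (2026) assume a random-utility model and a Lipschitz-type condition.

Acyclic preferences have also been studied in subset ranking. Duchi et al. (2010) show that common convex losses are inconsistent even in this case. Ramaswamy et al. (2013) obtain calibration with a pairwise least-squares loss and an efficient decoder, a qualitative result for a fixed number of items.

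The closest quantitative guarantee comes from the $O(\log n\log\log n)$ approximation of weighted feedback arc set (Seymour, 1995; Even et al., 1998). On $n$ patients it gives regret $O(\log n\log\log n)$ times the $L^1$ estimation error, which becomes vacuous as the cohort grows. Approximation schemes for dense instances (Frieze and Kannan, 1999; Kenyon-Mathieu and Schudy, 2007) reach an additive error $\delta$, but their running times are at least exponential in $1/\delta$. To our knowledge, no polynomial-time method was known to achieve regret proportional to the $L^2$ estimation error under transitivity alone.

## 2 SETTING AND BACKGROUND

### 2.1 Survival Analysis

A survival model is a joint density $\mu$ of covariates $X\in\mathcal X\subset\mathbb R^d$ and an event time $T\ge0$. Primes denote independent copies. The training data consist of $X$, $U=T\wedge T_c$ and $\Delta=1\{T\le T_c\}$. The censoring time $T_c$ is continuous and independent of $(X,T)$, and its survival function $G$ satisfies $G(T)>0$ almost surely. As in Nowak-Vila et al. (2023), population risks are weighted with the true $G$.

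All functions are measurable. Trained predictors are treated as fixed, and norms of functions of $(x,x')$ are taken under the law of $(X,X')$. The symbol $\lesssim$ hides absolute constants only. Running times refer to rational inputs, and arbitrary choices in algorithms follow a fixed measurable rule.

### 2.2 Concordance Index

Define the *margin*
$$w(x,x')=2\,\mathbb P\{T>T'\mid x,x'\}-1 .$$
It is an example of a *preference function*, that is, a map $h:\mathcal X^2\to[-1,1]$ with $h(x,x')=-h(x',x)$. The C-index of a score $f$ is $\mathbb P\{f(X)<f(X')\mid T>T'\}$, with ties counted as one half. Equivalently,
$$\mathrm C(f)=\tfrac12+\tfrac12\,\mathbb E\big[w(X,X')\operatorname{sign}(f(X')-f(X))\big].$$
Set
$$\mathrm C^\star=\sup_f\mathrm C(f),\qquad \overline{\mathrm C}=\tfrac12+\tfrac12\|w\|_1,\qquad \kappa=\overline{\mathrm C}-\mathrm C^\star\in[0,\tfrac12].$$
The number $\kappa$ measures the intransitivity of the model. The *violation* of a preference function $h$ by a score $f$ is
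$$V_fh(x,x')=|h(x,x')|\;1\{h(x,x')(f(x')-f(x))\le0\}.$$
The formula for $\mathrm C(f)$ gives
$$\tfrac12\|V_fw\|_1\le\overline{\mathrm C}-\mathrm C(f)\le\|V_fw\|_1. \tag{1}$$

**Definition 2.1** (Nowak-Vila et al., 2023). A score $f^\star$ is an *optimal risk ordering* if $f^\star(x)\le f^\star(x')$ implies $w(x,x')\ge0$. The family $\mathsf C$ consists of the models admitting one, and $\mathsf D$ is its complement. The family $\mathsf B$ consists of the models for which $-\mathbb E\{T\mid X=x\}$ is one.

For $\mu\in\mathsf C$ we have $V_{f^\star}w=0$, hence $\kappa=0$.

**Ranking a cohort.** Consider $n\ge2$ independent patients and put $N=\binom n2$. A ranking is a permutation $\sigma$ of $[n]$, with small values meaning low risk. Let $\mathrm C_n(\sigma)$ be the fraction of the $N$ pairs that it orders consistently with the event times. If $\sigma$ is computed from the covariates and $w_{ij}=w(X_i,X_j)$, then
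$$\overline{\mathrm C}-\mathbb E\,\mathrm C_n(\sigma)=\mathbb E\,\frac1N\sum_{i<j}|w_{ij}|\,1\{w_{ij}(\sigma(j)-\sigma(i))\le0\}. \tag{2}$$
On $\mathsf C$, the best possible value of $\mathbb E\,\mathrm C_n$ is therefore $\mathrm C^\star$, for every $n$.

### 2.3 Fisher Consistency and Known Bounds

A surrogate risk $\mathcal R$, together with an inference rule, is *Fisher consistent* on a family if each minimizer of $\mathcal R$ attains $\mathrm C^\star$ for every model of the family. We write $\mathcal R^\star=\inf\mathcal R$.

Theorem 4.2 of Nowak-Vila et al. (2023) assumes an optimal risk ordering such that
$$|w(x,x')|\le L\,|f^\star(x)-f^\star(x')|\quad\text{for all }x,x', \tag{3}$$
and concludes that
$$\mathrm C^\star-\mathrm C(f)\le2L\,\mathbb E|f(X)-f^\star(X)|. \tag{4}$$
Their Theorem 4.5 treats Fenchel-Young regression with a $\gamma^{-2}$-strongly convex potential. If $\mu\in\mathsf B$ and (3) holds for the conditional mean, it gives
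$$\mathrm C^\star-\mathrm C(f)\le4L\gamma\sqrt{\mathcal R(f)-\mathcal R^\star}. \tag{5}$$
The Lipschitz requirement is restrictive even in $\mathsf A$. If $T$ is exponential with mean $x\in(0,1]$, then $w(x,x')=(x-x')/(x+x')$, and no finite $L$ works for the conditional mean.

## 3 APPROXIMATE MAXIMIZERS OF THE C-INDEX

Let $h$ be a preference function estimating $w$. On a cohort $x_1,\dots,x_n$, draw an arc $(i,j)$ of weight $c_{ij}=h(x_i,x_j)$ whenever this number is positive. The minimum weight feedback arc set problem asks for a ranking minimizing
$$\operatorname{cost}(\sigma)=\sum_{\text{arcs }(i,j)}c_{ij}\,1\{\sigma(i)>\sigma(j)\}.$$

Sorting by the signs of $h$ is not enough. Take three equally frequent groups with $w_{12}>0$ and $w_{13}=w_{23}=0$. Such a model exists by Lemma C.1 and belongs to $\mathsf C$. Let $h_{12}=w_{12}$ and $h_{23}=h_{31}=\varepsilon$. Whenever QuickSort draws its first pivot from group 3, it reverses groups 1 and 2. Its regret therefore does not vanish as $\varepsilon\to0$.

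### 3.1 A Norm Between $L^1$ and $L^p$

For $s\in(0,1]$, put
$$\ell(s)=\log(e/s),\qquad \omega(s)=\ell(s)\big(1+\log\ell(s)\big),\qquad \psi(s)=\int_0^s\omega ,$$
and let $\psi(0)=0$. The function $\psi$ is continuous, increasing and concave. For a random variable $Z$, let $Z^\downarrow$ be the nonincreasing rearrangement of $|Z|$ on $(0,1]$. We use the Lorentz norm
$$\|Z\|_\omega=\int_0^1Z^\downarrow(s)\,\omega(s)\,ds=\int_0^\infty\psi\big(\mathbb P\{|Z|>u\}\big)\,du. \tag{6}$$
It is monotone in $|Z|$, and it satisfies the triangle inequality because $\omega$ is nonincreasing (Lorentz, 1951).

**Lemma 3.1.** *Let $1<p<\infty$ and $q=p/(p-1)$. Then*
$$\|Z\|_1\le\|Z\|_\omega\le9q\log(eq)\,\|Z\|_p.$$
*If $|Z|\le1$, then $\|Z\|_\omega\le\psi(\|Z\|_1)$. Moreover, $s\le\psi(s)\le5s\,\omega(s)$.*

### 3.2 Ranking a Cohort

A *fractional ranking* is a matrix $d\in[0,1]^{n\times n}$ such that
$$d_{ii}=0,\qquad d_{ij}+d_{ji}=1\ \ (i\ne j),\qquad d_{sj}\le d_{si}+d_{ij}.$$
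Every ranking $\pi$ gives one, namely $d_{ij}=1\{\pi(i)>\pi(j)\}$. Given an ordered partition of $[n]$ into blocks, call an arc *forward* if it goes from an earlier block to a later one.

The key step rounds a fractional ranking only partially. The price depends on the proportion of pairs left undecided, and not on $n$.

**Lemma 3.2** (Partial rounding). *Let $E$ be a set of arcs, $d$ a fractional ranking, $\tau=\sum_{(i,j)\in E}c_{ij}d_{ij}$, and $k\ge2$ an integer. One can compute in polynomial time an ordered partition of $[n]$ with the following properties. Let $E'$ be the set of arcs of $E$ that lie inside a block and have $d_{ij}\le1/4$.*

*(i) We have $|E'|\le3n^2/k$, and $E'=\emptyset$ if $k\ge n$.*

*(ii) The arcs of $E\setminus E'$ that are not forward have total weight at most $\lambda(k)\tau$, where*
$$\lambda(k)=4+18\log(2k)\,\log\log_2(2k).$$

The proof adapts the region-growing argument of Seymour (1995) and Even et al. (1998). We allow only cuts with at least $n/k$ patients on each side, and we show that few arcs remain undecided when no such cut is available.

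We then iterate with doubly exponential values of $k$. Similar scales are used for directed decompositions by Bringmann et al. (2025).

**Algorithm 1.** Let $E_0$ be the set of all arcs. For $t=1,2,\dots$, as long as $E_{t-1}\neq\emptyset$:

1. Minimize $\sum_{(i,j)\in E_{t-1}}c_{ij}d_{ij}$ over fractional rankings.
2. Apply Lemma 3.2 to $E_{t-1}$ and this minimizer, with $k_t=6\cdot2^{2^t}$. Record the partition and set $E_t=E'$.

Return the ranking $\sigma_h$ that sorts patients lexicographically by their block indices in rounds $1,2,\dots$, breaking remaining ties by index.

For a ranking $\pi$ and a pair $\{i,j\}$, let $\beta^\pi_{ij}$ be the contribution of that pair to $\operatorname{cost}(\pi)$. We view $\beta^\pi$ as a random variable by drawing the pair uniformly, so that $\operatorname{cost}(\pi)/N=\|\beta^\pi\|_1$.

**Theorem 3.3.** *Algorithm 1 is deterministic and runs in polynomial time. With $K=840$, every ranking $\pi$ satisfies*
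$$\frac{\operatorname{cost}(\sigma_h)}N\le K\,\|\beta^\pi\|_\omega .$$

On $N$ equally likely pairs, (6) and the concavity of $\psi$ give $\|\beta\|_\omega\le5\omega(1/N)\|\beta\|_1$. Theorem 3.3 thus implies the classical $O(\log n\log\log n)$ ratio. It also gives $\operatorname{cost}(\sigma_h)/N\lesssim\min_\pi\|\beta^\pi\|_2$, with no dependence on $n$.

### 3.3 From a Ranking to a Risk Score

To score patients one at a time, draw $m\ge2$ independent unlabeled covariates $Z_1,\dots,Z_m$, and let $\sigma$ be their ranking by Algorithm 1. Put $r=\lceil\sqrt m\,\rceil$, and draw indices $I_1,\dots,I_r,J_1,\dots,J_r$ independently and uniformly from $[m]$. Let
$$\Lambda(x,s;y,t)=|h(x,y)|\,1\{h(x,y)(t-s)\le0\}$$
be the penalty for placing $x$ at position $s$ and $y$ at position $t$. Taking smallest minimizers, define
$$a(x)=\operatorname*{argmin}_{s\in[m]}\sum_{u=1}^r\Lambda\big(x,s;Z_{I_u},\sigma(I_u)\big),\qquad
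b(x)=\operatorname*{argmin}_{s\in[m]}\sum_{u=1}^r\Lambda\big(x,s;Z_{J_u},a(Z_{J_u})\big).$$
The risk score is $f_h=a+b$. Scoring a new patient takes $2r$ evaluations of $h$.

The score $a$ controls comparisons between a new patient and the sample. Adding $b$ also controls comparisons between two new patients.

**Proposition 3.4.** *There is a sequence $\delta_m\lesssim m^{-1/4}\sqrt{\log m}$ such that, for every model and every $h$,*
$$\mathbb E\,\|V_{f_h}h\|_1\le2\,\mathbb E\operatorname{cost}(\sigma)\Big/\binom m2+\delta_m .$$

## 4 CONSISTENCY AND EXCESS RISK BOUNDS

### 4.1 Estimation Procedures

We learn $w$ on pairs, as suggested by Nowak-Vila et al. (2023), with a Fenchel-Young loss (Blondel et al., 2020). Let $\Omega:[-1,1]\to\mathbb R$ be continuous and $\gamma^{-2}$-strongly convex, and let $\Omega^*(v)=\max_{|u|\le1}\{uv-\Omega(u)\}$.

Put $Y=\operatorname{sign}(U-U')$. The indicator that a pair is comparable is $\widetilde\Delta=\Delta1\{U<U'\}+\Delta'1\{U'<U\}$. For $\varphi:\mathcal X^2\to\mathbb R$, inverse censoring weights (Uno et al., 2011) give the smooth convex risk
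$$\mathcal R(\varphi)=\mathbb E\left[\frac{\widetilde\Delta}{G(U\wedge U')^2}\Big(\Omega^*(\varphi(X,X'))-Y\varphi(X,X')\Big)\right]. \tag{7}$$
The associated preference function is
$$h_\varphi(x,x')=\tfrac12\big[(\Omega^*)'(\varphi(x,x'))-(\Omega^*)'(\varphi(x',x))\big].$$
For example, let $-\Omega(u)$ be the entropy of a Bernoulli variable with mean $(1+u)/2$. The loss is then the logistic loss $\log(1+e^{-2Y\varphi})$, and $\gamma=1$.

### 4.2 Excess Risk Bounds

Let $e_h=(|w|-h\operatorname{sign}w)_+$ be the amount by which $h$ understates the true margin. Define
$$\mathcal B(h)=\|e_h\|_1+2K\inf_g\|V_gh\|_\omega ,$$
where the infimum is over all scores.

**Theorem 4.1** (Excess risk bound). *For every survival model, every preference function $h$, and all $n,m\ge2$,*
$$\mathrm C^\star-\mathbb E\,\mathrm C_n(\sigma_h)\le\mathcal B(h),\qquad
\mathrm C^\star-\mathbb E\,\mathrm C(f_h)\le\mathcal B(h)+\delta_m . \tag{8}$$
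*Moreover,*
$$\mathcal B(h)\le3K\|h-w\|_\omega+2K\psi(2\kappa). \tag{9}$$
*In particular, for $\mu\in\mathsf C$, $1<p<\infty$ and $q=p/(p-1)$,*
$$\mathcal B(h)\lesssim q\log(eq)\,\|h-w\|_p\qquad\text{and}\qquad\mathcal B(h)\lesssim\psi\big(\tfrac12\|h-w\|_1\big). \tag{10}$$

The inference procedures need no knowledge of $p$, $\kappa$ or the estimation error. Taking $p=2$ gives our counterpart of (5).

**Theorem 4.2** (Convex losses). *For every survival model and every $\varphi$, the risk (7) satisfies*
$$\mathcal B(h_\varphi)\lesssim\gamma\sqrt{\mathcal R(\varphi)-\mathcal R^\star}+\psi(2\kappa).$$
*Hence (7) with Algorithm 1 is Fisher consistent on $\mathsf C$. For all $\mu\in\mathsf C$ and $n\ge2$,*
$$\mathrm C^\star-\mathbb E\,\mathrm C_n(\sigma_{h_\varphi})\lesssim\gamma\sqrt{\mathcal R(\varphi)-\mathcal R^\star}.$$
*The score $f_{h_\varphi}$ satisfies the same bound with the additional term $\delta_m$.*

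Compared with (5), the family $\mathsf B$ is replaced by $\mathsf C$, and $L$ by an absolute constant. The term $\delta_m$ is made smaller than $\varepsilon$ with a number of unlabeled covariates, and a running time, polynomial in $1/\varepsilon$. On $\mathsf D$ we do not claim consistency: there the guarantee degrades by $\psi(2\kappa)$, which is $O(\kappa\log\frac1\kappa\log\log\frac1\kappa)$ as $\kappa\to0$.

We give three further applications of Theorem 4.1. Below, $\operatorname{clip}$ denotes projection onto $[-1,1]$.

**Proposition 4.3.**

*(i) (Lipschitz models.) Assume (3), and let $f$ be a score with $f(X)\ne f(X')$ almost surely. For $h(x,x')=\operatorname{clip}(L(f(x')-f(x)))$,*
$$\mathbb E\,\mathrm C_n(\sigma_h)=\mathrm C(f)\qquad\text{and}\qquad\mathcal B(h)\le2L\,\mathbb E|f(X)-f^\star(X)|.$$
*Thus (8) contains (4), with the same constant.*

*(ii) (Survival curves.) Let $\mu\in\mathsf C$ have survival curves $S(t|x)$. Let $\hat\mu(t|x)$ be any conditional density, with survival curves $\hat S$ and margin $h$. Then*
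$$\mathcal B(h)^2\lesssim\mathbb E\sup_t|\hat S(t|X)-S(t|X)|^2\le\tfrac12\,\mathbb E\,\mathrm{KL}\big(\mu(\cdot|X)\,\|\,\hat\mu(\cdot|X)\big).$$

*(iii) (Low noise.) Let $\mu\in\mathsf C$ and $\alpha>0$, and suppose that $\mathbb P\{0<|w|<t\}\le B_0t^\alpha$ for all $t>0$. Suppose that $\|h-w\|_2\le\varepsilon$ with $\varepsilon\in(0,1]$. With $t=\varepsilon^{2/(2+\alpha)}$ and $\tilde h=\operatorname{clip}\big(2\operatorname{sign}(h)(|h|-t)_+\big)$,*
$$\mathcal B(\tilde h)\lesssim(1+4^\alpha B_0)\;\psi\big(\varepsilon^{(2+2\alpha)/(2+\alpha)}\big).$$

In (ii), the fitted model need not admit an optimal risk ordering. Part (iii) gives, up to logarithms, the exponent known for plug-in binary classification (Audibert and Tsybakov, 2007).

## 5 LOWER BOUNDS

We first show that extending (5) to $\mathsf C$ requires leaving scalar regression.

**Proposition 5.1.** *Let $\mathcal L(v,t)$ be a loss with $v\in\mathbb R$, convex or not. Suppose that $v\mapsto\mathbb E\,\mathcal L(v,T)$ is finite and attains its minimum whenever $T$ has a compactly supported step density. Then $f\mapsto\mathbb E\,\mathcal L(f(X),T)$ is not Fisher consistent on $\mathsf C$, even if a fixed link function is applied to $f$.*

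The dependence on the excess risk in Theorem 4.2 is optimal.

**Proposition 5.2.** *Consider the logistic loss and any inference rule based on $\varphi$ and the covariates. For each $\varepsilon\in(0,1)$, there is a proportional hazards model in which $\varphi=0$ has excess risk at most $\varepsilon^2/2$ and expected C-index regret at least $\varepsilon/4$.*

Finally, the restriction $p>1$ in (10) is computational. An exact minimizer of the cost has expected regret at most $\|h-w\|_1$ (see Appendix C.3). An efficient method with such a guarantee would have the following consequence.

**Proposition 5.3.** *Let $1\le p<\infty$. Suppose that a polynomial-time procedure, possibly randomized, maps $(h(X_i,X_j))_{i,j\le n}$ to a ranking $\sigma$ with*
$$\mathrm C^\star-\mathbb E\,\mathrm C_n(\sigma)\le A\|h-w\|_p$$
*for all $\mu\in\mathsf C$, all rational-valued $h$ and all $n$. Then minimum feedback arc set on oriented graphs with $\nu$ vertices can be approximated, in expected polynomial time, with expected ratio $1+8A\,\nu^{2(1-1/p)}$.*

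For $p=1$ this ratio is constant. Approximating feedback arc set within any constant is NP-hard under the Unique Games Conjecture (Guruswami et al., 2008). A recent preprint (OpenAI, 2026) states this hardness without the conjecture for unweighted directed feedback vertex set, which reduces to our problem by splitting vertices and subdividing arcs. Given either the conjecture or that result, no such procedure exists for $p=1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. By (10), one exists for every $p>1$.

## References

- Agarwal, S. (2014). Surrogate regret bounds for bipartite ranking via strongly proper losses. *JMLR* 15.
- Ailon, N. and Mohri, M. (2008). An efficient reduction of ranking to classification. *COLT*. arXiv:0710.2889.
- Audibert, J.-Y. and Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- Balcan, M.-F., Bansal, N., Beygelzimer, A., Coppersmith, D., Langford, J. and Sorkin, G. (2008). Robust reductions from ranking to classification. *Machine Learning* 72.
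- Blondel, M., Martins, A. and Niculae, V. (2020). Learning with Fenchel-Young losses. *JMLR* 21.
- Bringmann, K., Fischer, N., Haeupler, B. and Latypov, R. (2025). Near-optimal directed low-diameter decompositions. *ICALP*.
- Clémençon, S. and Achab, M. (2018). Ranking data with continuous labels through oriented recursive partitions. arXiv version of a *NeurIPS* 2017 paper.
- Clémençon, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36.
- Duchi, J., Mackey, L. and Jordan, M. (2010). On the consistency of ranking algorithms. *ICML*.
- Even, G., Naor, J., Schieber, B. and Sudan, M. (1998). Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* 20.
- Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.
- Goldreich, O., Goldwasser, S. and Ron, D. (1998). Property testing and its connection to learning and approximation. *J. ACM* 45.
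- Guruswami, V., Manokaran, R. and Raghavendra, P. (2008). Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. *FOCS*.
- Harrell, F., Califf, R., Pryor, D., Lee, K. and Rosati, R. (1982). Evaluating the yield of medical tests. *JAMA* 247.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Kenyon-Mathieu, C. and Schudy, W. (2007). How to rank with few errors. *STOC*.
- Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report.
- Lorentz, G. G. (1951). On the theory of spaces Λ. *Pacific J. Math.* 1.
- McGarvey, D. (1953). A theorem on the construction of voting paradoxes. *Econometrica* 21.
- Nakada, R. and Cai, T. (2026). Shared representation learning for contrastive and ranking objectives: population targets and minimax-optimal transfer. arXiv:2612.25860.
- Nowak-Vila, A., Elgui, K. and Robin, G. (2023). A statistical learning take on the concordance index for survival analysis. *AISTATS*. arXiv:2302.12059.
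- OpenAI (2026). Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math.
- Ramaswamy, H., Agarwal, S. and Tewari, A. (2013). Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. *NeurIPS*.
- Seymour, P. (1995). Packing directed circuits fractionally. *Combinatorica* 15.
- Uno, H., Cai, T., Pencina, M., D'Agostino, R. and Wei, L. J. (2011). On the C-statistics for evaluating overall adequacy of risk prediction procedures with censored survival data. *Stat. Med.* 30.

# Supplementary Materials

**Outline.** Appendices A, B and C contain the proofs for Sections 3, 4 and 5, respectively.

## A PROOF OF RESULTS FROM SECTION 3

### A.1 Proof of Lemma 3.1

The inequalities $\|Z\|_1\le\|Z\|_\omega$ and $s\le\psi(s)$ hold because $\omega\ge1$.

For $s$ uniform on $(0,1]$, the variable $\ell(s)-1$ is standard exponential. Hence $\|\ell\|_q\le1+\Gamma(q+1)^{1/q}\le1+q$ for $q\ge1$. From $1+\log\ell\le\log q+\ell/q$ we get
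$$\|\omega\|_q\le(1+q)\log q+\frac{(1+2q)^2}q\le9q\log(eq).$$
Hölder's inequality in (6) gives the upper bound. If $|Z|\le1$, Jensen's inequality in the last integral of (6), over $u\in[0,1]$, gives $\|Z\|_\omega\le\psi(\|Z\|_1)$.

Finally, $\ell(su)\le\ell(s)\ell(u)$, and so $\omega(su)\le\omega(s)\omega(u)$. Since $\omega\le\ell^2$,
$$\psi(s)=s\int_0^1\omega(su)\,du\le s\,\omega(s)\int_0^1\ell^2=5s\,\omega(s).\qquad\blacksquare$$

### A.2 Proof of Lemma 3.2

All arcs in this proof belong to $E$.

If $\tau=0$, every arc has $d_{ij}=0$. For an arc $(i,j)$ on a directed cycle, the triangle inequality would then give $d_{ji}=0$, contradicting $d_{ij}+d_{ji}=1$. So $E$ is acyclic, and we take singleton blocks in topological order. From now on we rescale the weights so that $\tau=1$.

**Construction.** Let $n_0=n/k$. For $S\subseteq[n]$, define
$$\operatorname{vol}(S)=\frac{|S|}n+\sum_{(i,j)\in E,\ i,j\in S}c_{ij}d_{ij},$$
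so that $\operatorname{vol}([n])=2$. Let $\Phi(x)=x\log(kx)$. This function is nonnegative and increasing on $[1/k,\infty)$.

Call $s\in S$ a *pivot* of $S$ if
$$|\{j\in S:d_{sj}\le1/4\}|\ge n_0\qquad\text{and}\qquad|\{j\in S:d_{sj}\ge1/2\}|\ge n_0.$$
Start with the single block $[n]$. While some block $S$ has a pivot $s$, replace it by the two consecutive blocks
$$A_r=\{j\in S:d_{sj}>r\},\qquad B_r=\{j\in S:d_{sj}\le r\},$$
in this order, for a radius $r\in[1/4,1/2)$ chosen below. Both blocks have at least $n_0$ elements. They are therefore nonempty and have volume at least $1/k$, and there are at most $n-1$ splits.

**Choice of the radius.** Let $\operatorname{cut}(r)$ be the weight of the arcs from $B_r$ to $A_r$. Put $M=\operatorname{vol}(S)\le2$ and
$$\operatorname{gain}(r)=\Phi(M)-\Phi(\operatorname{vol}A_r)-\Phi(\operatorname{vol}B_r).$$
Define
$$v(r)=\operatorname{vol}(B_r)+\sum_{(i,j)\in E,\ i\in B_r,\ j\in A_r}c_{ij}(r-d_{si}).$$

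An arc $(i,j)$ inside $S$ contributes to $v(r)$ as follows:

- $0$ when $r<d_{si}$;
- $c_{ij}(r-d_{si})$ when $d_{si}\le r<d_{sj}$;
- $c_{ij}d_{ij}$ when $r\ge\max(d_{si},d_{sj})$.

Since $d_{sj}-d_{si}\le d_{ij}$, this contribution is nondecreasing in $r$ and at most $c_{ij}d_{ij}$. Thus $v$ is nondecreasing and piecewise affine, with $v'(r)=\operatorname{cut}(r)$ outside a finite set, and
$$\operatorname{vol}(B_r)\le v(r),\qquad\operatorname{vol}(A_r)\le M-v(r).$$

In particular, $z(r)=v(r)/M$ lies in $[\frac1{2k},1-\frac1{2k}]$. Let $H$ be the binary entropy in natural units. The monotonicity of $\Phi$ gives
$$\operatorname{gain}(r)\ge\Phi(M)-\Phi((1-z)M)-\Phi(zM)=M\,H(z)\ge\frac{\log2}k .$$
All jumps of $z$ are upward, so
$$\int_{1/4}^{1/2}\frac{\operatorname{cut}(r)}{\operatorname{gain}(r)}\,dr
\le\int_{1/(2k)}^{1-1/(2k)}\frac{dy}{H(y)}
\le2\int_{1/(2k)}^{1/2}\frac{dy}{y\log(1/y)}
=2\log\log_2(2k).$$

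Some radius therefore has $\operatorname{cut}(r)/\operatorname{gain}(r)\le8\log\log_2(2k)$. There are at most $n$ distinct cuts. The lower bound on the gain lets us evaluate their ratios to relative accuracy $1\%$ in polynomial time. We can thus choose $r$ such that
$$\operatorname{cut}(r)\le9\log\log_2(2k)\,\operatorname{gain}(r).$$

**Proof of (ii).** The gains telescope over all splits. Since $\Phi$ is nonnegative at the volumes of the final blocks, their sum is at most $\Phi(2)=2\log(2k)$.

Every arc from a later final block to an earlier one was counted in some cut. These arcs therefore weigh at most $18\log(2k)\log\log_2(2k)$. The other arcs in (ii) have $d_{ij}>1/4$, so they weigh at most $4$.

**Proof of (i).** Let $S$ be a final block, so that $S$ has no pivot.

Suppose that $n_0\le1$. If an arc $(i,j)\in E'$ lay inside $S$, then $d_{jj}=0$ and $d_{ji}\ge3/4$ would make $j$ a pivot. Hence $E'=\emptyset$.

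Suppose now that $n_0>1$. Let $P$ be the set of $s\in S$ for which fewer than $n_0$ elements $j\in S$ satisfy $d_{sj}\ge1/2$. Each pair $\{s,j\}\subseteq P$ has $\max(d_{sj},d_{js})\ge1/2$. Hence $\binom{|P|}2\le n_0|P|$, which gives $|P|\le2n_0+1$.

An element $s\in S\setminus P$ is not a pivot. So fewer than $n_0$ elements $j\in S$, including $s$ itself, satisfy $d_{sj}\le1/4$. It follows that $s$ is the tail of at most $n_0-1$ arcs of $E'$. The block $S$ therefore contains at most
$$(2n_0+1)|S|+(n_0-1)|S|=3n_0|S|$$
arcs of $E'$. Summing over the blocks gives $3n^2/k$. $\blacksquare$

### A.3 Proof of Theorem 3.3

The algorithm stops at the latest when $k_t\ge n$. Each round solves a linear program of polynomial size and applies Lemma 3.2, so the running time is polynomial.

Put $\alpha_t=2^{1-2^t}$. Then $|E_0|\le N=\alpha_0N$. Since $N\ge n^2/4$, Lemma 3.2(i) gives $|E_t|\le12N/k_t=\alpha_tN$ for $t\ge1$.

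Each arc belongs to $E_{t-1}\setminus E_t$ for exactly one $t$, and its endpoints share a block in all earlier rounds. If it is forward in round $t$, the lexicographic ranking respects it. Let $\tau_t$ be the value of the $t$-th linear program. By Lemma 3.2(ii),
$$\operatorname{cost}(\sigma_h)\le\sum_t\lambda(k_t)\tau_t.$$

The ranking $\pi$ is feasible for each program. Its objective value in round $t$ is a sum of $\beta^\pi$ over at most $\alpha_{t-1}N$ distinct pairs. Hence $\tau_t\le N\int_0^{\alpha_{t-1}}(\beta^\pi)^\downarrow$, and
$$\frac{\operatorname{cost}(\sigma_h)}N\le\int_0^1(\beta^\pi)^\downarrow(s)\sum_{t\ge1:\ s\le\alpha_{t-1}}\lambda(k_t)\;ds. \tag{11}$$

It remains to bound the inner sum. We have $\log_2(2k_t)\le3\cdot2^t\le6^t$, so
$$\lambda(k_t)\le4+54(\log2)(\log6)\,t2^t\le70\,t2^t.$$
Fix $s$, and let $J\ge1$ be the largest integer with $s\le\alpha_{J-1}$. The sum in (11) is at most $140J2^J$. On the other hand,
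$$\ell(s)\ge1+(2^{J-1}-1)\log2\ge2^J/3,\qquad 1+\log\ell(s)\ge J/2.$$
Thus $\omega(s)\ge J2^J/6$, and the sum is at most $840\,\omega(s)$. $\blacksquare$

### A.4 Proof of Proposition 3.4

We combine greedy placement against a subsample, as in Goldreich et al. (1998), with sample compression (Littlestone and Warmuth, 1986). We may assume $m\ge25$, taking $\delta_m=1$ otherwise.

We use two standard facts.

- A centered mean of $r$ independent $[0,1]$-valued variables is sub-Gaussian with variance proxy $1/(4r)$. For a U-statistic of order two on $m'$ independent points with a $[0,1]$-valued kernel, the same holds with $\lfloor m'/2\rfloor$ in place of $r$ (Hoeffding, 1963).
- The expected maximum of $D$ centered sub-Gaussian variables with proxy $v$ is at most $\sqrt{2v\log D}$.

**Step 1: violations on the sample.** For maps $u,u':[m]\to[m]$, define
$$Q(u,u')=\frac1{m^2}\sum_{i,j}\Lambda(Z_i,u(i);Z_j,u'(j)).$$
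The antisymmetry of $h$ gives $Q(u,u')=Q(u',u)$ and $Q(\sigma,\sigma)=2\operatorname{cost}(\sigma)/m^2$. We identify $a$ and $b$ with their values on the sample, and put $\eta=\sqrt{\log(2m)/(2r)}$.

Condition on the sample and fix $i$. The objective defining $a(Z_i)$, divided by $r$, is an empirical mean with expectation $m^{-1}\sum_j\Lambda(Z_i,s;Z_j,\sigma(j))$. Its largest absolute deviation over $s\in[m]$ has expectation at most $\eta$. Comparing the minimizer with $s=\sigma(i)$ and averaging over $i$ gives
$$\mathbb E\,Q(a,\sigma)\le\mathbb E\,Q(\sigma,\sigma)+2\eta.$$
Now condition also on $I_1,\dots,I_r$. The same argument for $b$, again comparing with $s=\sigma(i)$, gives
$$\mathbb E\,Q(b,a)\le\mathbb E\,Q(\sigma,a)+2\eta.$$

Next, observe that
$$f_h(y)-f_h(x)=[b(y)-a(x)]+[a(y)-b(x)].$$
If the product of this sum with $h(x,y)$ is nonpositive, the same is true of one of the two brackets. Hence
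$$V_{f_h}h(x,y)\le\Lambda(x,a(x);y,b(y))+\Lambda(x,b(x);y,a(y)).$$
The sample violation $\widehat V=m^{-2}\sum_{i,j}V_{f_h}h(Z_i,Z_j)$ is therefore at most $2Q(a,b)$, and
$$\mathbb E\,\widehat V\le2\,\mathbb E\operatorname{cost}(\sigma)\Big/\binom m2+8\eta. \tag{12}$$

**Step 2: violations in the population.** The score $f_h$ is determined by the tuple $\hat\theta=(I_u,J_u,\sigma(I_u))_{u\le r}\in[m]^{3r}$ and the covariates that it indexes. For each fixed $\theta\in[m]^{3r}$, the same formulas define a score $f^\theta$ depending on at most $2r$ sample points.

Choose, as a function of $\theta$, a set of $m'=m-2r\ge m/2$ other indices. Let $W_\theta$ be the U-statistic with kernel $V_{f^\theta}h$ on these indices. Conditionally on the points defining $f^\theta$, the variable $\|V_{f^\theta}h\|_1-W_\theta$ is centered and sub-Gaussian with proxy $1/(4\lfloor m'/2\rfloor)$. The same therefore holds unconditionally, and
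$$\mathbb E\max_\theta\big(\|V_{f^\theta}h\|_1-W_\theta\big)\le\sqrt{\frac{3r\log m}{2\lfloor m'/2\rfloor}}.$$

Since $W_{\hat\theta}\le1$ and $m'(m'-1)W_{\hat\theta}\le m^2\widehat V$, we have $W_{\hat\theta}\le\widehat V+(4r+1)/m$. Together with (12), this proves the claim with
$$\delta_m=8\eta+\sqrt{\frac{3r\log m}{2\lfloor m'/2\rfloor}}+\frac{4r+1}m\lesssim m^{-1/4}\sqrt{\log m}.\qquad\blacksquare$$

## B PROOF OF RESULTS FROM SECTION 4

### B.1 Proof of Theorem 4.1

For all real $u,v,s$,
$$|u|\,1\{us\le0\}\le(|u|-v\operatorname{sign}u)_++|v|\,1\{vs\le0\}. \tag{13}$$
By symmetry it suffices to check the case $u>0$, $s\le0$. If $v>0$, use $u\le(u-v)_++v$. If $v\le0$, use $u\le(u-v)_+$. Note also that the first term on the right of (13) is at most $|u-v|$.

**The expected cost.** Fix a score $g$, and let $\pi$ sort the cohort by $g$, breaking ties by index. Then $\beta^\pi_{ij}\le V_gh(X_i,X_j)$. For each $u$, the expected fraction of pairs with $\beta^\pi_{ij}>u$ is thus at most $\mathbb P\{V_gh>u\}$.

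Since $\psi$ is concave and increasing, (6) and Jensen's inequality give $\mathbb E\|\beta^\pi\|_\omega\le\|V_gh\|_\omega$. By Theorem 3.3,
$$\mathbb E\operatorname{cost}(\sigma_h)/N\le K\inf_g\|V_gh\|_\omega. \tag{14}$$

**Proof of (8).** Apply (13) to each term of (2), with $u=w_{ij}$ and $v=h(X_i,X_j)$. This gives
$$\overline{\mathrm C}-\mathbb E\,\mathrm C_n(\sigma_h)\le\|e_h\|_1+\mathbb E\operatorname{cost}(\sigma_h)/N\le\mathcal B(h).$$
Similarly, (1) and (13) give $\overline{\mathrm C}-\mathrm C(f_h)\le\|e_h\|_1+\|V_{f_h}h\|_1$. By Proposition 3.4 and (14) with $n=m$, the expectation of the right side is at most $\mathcal B(h)+\delta_m$. Both claims follow because $\mathrm C^\star\le\overline{\mathrm C}$.

**Proof of (9) and (10).** Applying (13) with $u=h$ and $v=w$ gives $V_gh\le|h-w|+V_gw$. By Lemma 3.1 and (1),
$$\|V_gh\|_\omega\le\|h-w\|_\omega+\psi\big(\min\{1,\,2(\overline{\mathrm C}-\mathrm C(g))\}\big).$$
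Let $\mathrm C(g)\to\mathrm C^\star$ and use $\|e_h\|_1\le\|h-w\|_\omega$ to obtain (9).

On $\mathsf C$ we have $\kappa=0$. Then (10) follows from Lemma 3.1, applied to $h-w$ and to $(h-w)/2$. $\blacksquare$

### B.2 Proof of Theorem 4.2

Almost surely, $\widetilde\Delta=1\{T\wedge T'\le T_c\wedge T_c'\}$. On this event, $Y=\operatorname{sign}(T-T')$ and $U\wedge U'=T\wedge T'$. Given $(X,T,X',T')$, the event has probability $G(T\wedge T')^2>0$. Therefore
$$\mathcal R(\varphi)=\mathbb E[\Omega^*(\varphi)-w\varphi].$$

By Fenchel duality, $\inf_v\{\Omega^*(v)-wv\}=-\Omega(w)$. This infimum can be approached measurably, to any accuracy, by choosing the first suitable $v$ in an enumeration of the rationals. Hence $\mathcal R^\star=-\mathbb E\,\Omega(w)$.

The function $u\mapsto uv-\Omega(u)$ is $\gamma^{-2}$-strongly concave on $[-1,1]$, and its maximizer is $(\Omega^*)'(v)$. Comparing its maximum with its value at $w$ gives
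$$\Omega^*(v)-wv+\Omega(w)\ge\frac{\big((\Omega^*)'(v)-w\big)^2}{2\gamma^2}.$$
Antisymmetrization is a contraction of $L^2$ that fixes $w$. Consequently,
$$\|h_\varphi-w\|_2\le\gamma\sqrt{2(\mathcal R(\varphi)-\mathcal R^\star)}.$$
All the claims now follow from (8), (9) and Lemma 3.1 with $p=2$. $\blacksquare$

### B.3 Proof of Proposition 4.3

**Lipschitz models (i).** The ranking by $f$ has zero cost, so $\sigma_h$ has zero cost by Theorem 3.3. Almost surely every pair carries an arc. Hence $\sigma_h$ is the ranking by $f$, and $\mathbb E\,\mathrm C_n(\sigma_h)=\mathrm C(f)$.

Since $V_fh=0$, we have $\mathcal B(h)=\|e_h\|_1$. If $w(x,x')>0$, then $f^\star(x')>f^\star(x)$, and (3) gives $w(x,x')\le\operatorname{clip}(L(f^\star(x')-f^\star(x)))$. Clipping is 1-Lipschitz, so
$$e_h(x,x')\le L|f(x)-f^\star(x)|+L|f(x')-f^\star(x')|.$$
The case $w<0$ is symmetric, and $e_h=0$ where $w=0$. It remains to take expectations.

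**Survival curves (ii).** Let $D(x)=\sup_t|\hat S(t|x)-S(t|x)|$. We have
$$w(x,x')=2\int S(t|x)\,\mu(t|x')\,dt-1.$$
Replacing the law at $x$ by its estimate changes this quantity by at most $2D(x)$. By antisymmetry, then replacing the law at $x'$ changes it by at most $2D(x')$. Thus $\|h-w\|_2\le4\|D\|_2$, and (10) gives the first inequality. The second is Pinsker's inequality.

**Low noise (iii).** Put $Z=|h-w|$ and $\xi=2(Z-t)_+$. Then $\xi\le Z^2/(2t)$. We bound $e_{\tilde h}$ where $w>0$, the case $w<0$ being symmetric.

- If $w\ge4t$, then $\tilde h\ge\min\{1,2(h-t)\}\ge\min\{1,2w-4t-\xi\}\ge w-\xi$.
- If $0<w<4t$, then $h\ge-Z$, so $\tilde h\ge-\xi$.

Therefore $e_{\tilde h}\le4t\,1\{0<|w|<4t\}+\xi$.

Wherever $V_{f^\star}\tilde h>0$, we have $hw\le0$ and so $|h|\le Z$. Hence $V_{f^\star}\tilde h\le\min\{1,\xi\}$.

Let $\zeta=t^{1+\alpha}=\varepsilon^2/t\le1$. Then $\mathbb E\,\xi\le\zeta$, and Lemma 3.1 gives
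$$\mathcal B(\tilde h)\le4^{1+\alpha}B_0\zeta+\zeta+2K\psi(\zeta).$$
The claim follows from $\zeta\le\psi(\zeta)$. $\blacksquare$

## C PROOF OF RESULTS FROM SECTION 5

By a model with $\nu$ equally likely *types*, we mean that $X$ is uniform on $(0,\nu]$ and that the law of $T$ depends only on $\lceil X\rceil$. The margin within a type is zero. We adapt the voting construction of McGarvey (1953).

**Lemma C.1.** *Let $\Gamma$ be an oriented graph on $[\nu]$ with at most $M$ arcs, where $M\ge1$, and let $\rho=1/(2M^2)$. There are compactly supported step densities for the $\nu$ types whose margins are*
$$w_{ij}=\rho\,\big(1\{(i,j)\in\Gamma\}-1\{(j,i)\in\Gamma\}\big).$$
*If $\Gamma$ is acyclic, the resulting model belongs to $\mathsf C$.*

*Proof.* For each arc $(i,j)$, list the other vertices in some order $R$. Form the two lists $(i,j,R)$ and $(R^{\mathrm{rev}},i,j)$. They agree on the pair $\{i,j\}$ and disagree on every other pair. Add pairs of mutually reversed lists until there are $2M$ lists.

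Assign disjoint time intervals to the lists. Divide each interval into $\nu$ subintervals, one per type, giving later times to types that appear earlier in the list. A patient picks a list uniformly and then draws a uniform time in the subinterval of their type.

For two patients, the events on which they pick different lists contribute zero to the margin, by symmetry. Each common list contributes $\pm(2M)^{-2}$. Summing over the lists gives the formula. If $\Gamma$ is acyclic, the position in a topological order is an optimal risk ordering. $\blacksquare$

### C.1 Proof of Proposition 5.1

Apply Lemma C.1 to a directed triangle. Let $v_i$ minimize the expected loss of type $i$, and let $s_i$ be its image under the link function. Some arc $(i,j)$ of the triangle has $s_i\ge s_j$.

The model containing only types $i$ and $j$ belongs to $\mathsf C$ and has $\mathrm C^\star>1/2$. The predictor with values $v_i$ and $v_j$ minimizes its risk, but the resulting score has C-index at most $1/2$. $\blacksquare$

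### C.2 Proof of Proposition 5.2

Take two equally likely types with exponential times of rates $1-\varepsilon$ and $1+\varepsilon$. Take a second model with the rates exchanged. Between the types, the two models have margins $\varepsilon$ and $-\varepsilon$. In both, $\mathrm C^\star=\frac12+\frac\varepsilon4$ and
$$\mathcal R(0)-\mathcal R^\star=\tfrac12\Big(\log2-H\big(\tfrac{1+\varepsilon}2\big)\Big)\le\frac{\varepsilon^2}2.$$

The input of the inference rule has the same law in the two models, and their margins are opposite. The two expected C-indices therefore sum to one, so one of them is at most $1/2$. $\blacksquare$

### C.3 Proof of Proposition 5.3

We first justify the remark preceding the proposition. Write $s^\sigma_{ij}=\operatorname{sign}(\sigma(j)-\sigma(i))$ and $h_{ij}=h(X_i,X_j)$. An exact minimizer $\sigma$ of the cost maximizes $\sum_{i<j}h_{ij}s^\sigma_{ij}$. Hence, for every ranking $\pi$,
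$$\frac1{2N}\sum_{i<j}w_{ij}(s^\pi_{ij}-s^\sigma_{ij})\le\frac1N\sum_{i<j}|w_{ij}-h_{ij}|.$$
Let $\pi$ sort by an arbitrary score, with ties broken at random. Taking expectations bounds the regret of $\sigma$ by $\|h-w\|_1$.

**The instance.** Let $\Gamma$ be an oriented graph on $[\nu]$ with $M\ge1$ arcs. Let $\phi$ be the size of a minimum feedback arc set, and let $\Gamma'$ be the acyclic graph left after removing it.

Let $\mu\in\mathsf C$ be the model given by Lemma C.1 for $\Gamma'$ and $M$. Define $h$ by the formula of that lemma applied to $\Gamma$. Then
$$\|h-w\|_p=\rho\,(2\phi/\nu^2)^{1/p}.$$
The input of the assumed procedure can be simulated from $\Gamma$ alone, by drawing uniform types.

**The algorithm.** Take $n=8\nu^2$, so that $N\le32\nu^4$. Let $W$ count the pairs of patients whose types form an arc of $\Gamma'$ and whom the procedure orders against that arc. By (2), the expected regret is $\rho\,\mathbb EW/N$. The assumed guarantee therefore gives
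$$\mathbb EW\le32A\nu^4(2\phi/\nu^2)^{1/p}.$$

The number of patients of each type has mean $8\nu$ and variance at most $8\nu$. By Chebyshev's inequality and a union bound, every type has at least $4\nu$ patients with probability at least $1/2$. Resample the cohort until this happens. This conditioning at most doubles $\mathbb EW$.

Run the procedure, pick one uniform representative of each type, and order the vertices as their representatives are ordered. The expected number of backward arcs of $\Gamma'$ is at most
$$\frac{2\cdot32A\nu^4(2\phi/\nu^2)^{1/p}}{(4\nu)^2}=4A\nu^2(2\phi/\nu^2)^{1/p}\le8A\,\nu^{2(1-1/p)}\phi .$$
The arcs of $\Gamma\setminus\Gamma'$ add at most $\phi$ backward arcs. The backward arcs of $\Gamma$ thus form a feedback arc set of the claimed expected size. $\blacksquare$
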